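\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{A simple derivation of the mean energy error for the Hybrid Monte Carlo method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the formula of Blanes, Casas and Sanz-Serna for the mean energy error of Hybrid Monte Carlo on Gaussian targets. Earlier proofs bring the matrix of the integrator to a trigonometric normal form and compute its powers. We need neither step. The mean error is a quadratic form in the propagation matrix that ignores multiples of the identity and, up to such a multiple, each power of a $2\times 2$ matrix is proportional to the matrix itself. The argument yields the exact formula and the resulting bound for arbitrary covariance and mass matrices. It also applies to unstable step-lengths and to integrators that are not reversible.
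\end{abstract}\bigskip

\noindent AMS numbers: 65L05, 65C05, 65P10

\noindent Keywords: Hybrid Monte Carlo method, energy error, harmonic oscillator, volume preservation, splitting integrators, Cayley--Hamilton identity

\section{Introduction}

This note simplifies the proof of the main theoretical result of Blanes, Casas and Sanz-Serna \cite{bcss} on the Hybrid Monte Carlo (HMC) method \cite{duane}. HMC obtains its proposals by integrating Hamilton's equations numerically, and the error $\Delta$ in the energy determines how likely they are to be accepted. For the standard Gaussian target and $I$ time-steps of a stable length $h$, the result states that
\begin{equation}\label{eq:intro}
\E(\Delta)=\sin^2(I\theta_h)\,\rho(h),
\end{equation}
where $\theta_h$ and $\rho(h)$ are explicit and do not depend on $I$. For a general Gaussian target with frequencies $\omega_j$, it gives $0\leq\E(\Delta)\leq\sum_j\rho(\omega_jh)$.\footnote{See Proposition 3 and formulae (26) and (31) in the arXiv version of \cite{bcss}.} The integrators of \cite{bcss}, and later adaptive schemes such as those in \cite{nagar}, are designed by making $\rho$ small.

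The proofs of (\ref{eq:intro}) known to us share the following plan.
\begin{enumerate}
\item An auxiliary quantity $\chi_h$ is introduced to write the matrix of one time-step as a rotation in rescaled coordinates.
\item The four entries of the $I$-th power of this normal form are found.
\item The energy error is averaged and a square is completed.
\item The quantity $\chi_h$ is eliminated, so as to have $\rho(h)$ in terms of the entries of the original matrix.
\end{enumerate}
The first two steps appear already in Kennedy and Pendleton \cite{kp}, Section 4; see also Chin and Scuro \cite{cs}. In \cite{bcss} and in the survey \cite{acta}, Section 6.2, the third is carried out by expanding the trigonometric expression for $\Delta$. The shortest version we know, and the work closest to ours, is due to Blanes, Calvo, Casas and Sanz-Serna \cite{processed}. Their Proposition 1 says that, for a reversible, area-preserving linear map, $\E(\Delta)$ is half the square of the sum of the off-diagonal entries. They obtain those entries from steps 1 and 2.

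We keep step 3, essentially in the form given in \cite{processed}, and replace the other three by a single division of polynomials. The existing proofs are short once the normal form and its powers are available; the saving here is that these are not needed. Since it is the normal form that uses reversibility and stability, those two hypotheses may then be dropped as well (Proposition~\ref{prop:general}).

The algebraic device is classical. Reducing the powers of a $2\times2$ matrix by the Cayley--Hamilton identity is standard for waves in layered media, where the outcome is known as Abel\`es' formula. There it shows that the ratio of reflected to transmitted intensity for $I$ identical cells is $\sin^2(I\theta)/\sin^2\theta$ times that for one cell, with $\theta$ the Bloch phase \cite{sprung}, \cite{griffiths}. Our contribution is the observation that (\ref{eq:intro}) holds for the same reason. Chebyshev polynomials have also been used in the analysis of HMC with the Verlet integrator, see e.g.\ \cite{lst}.

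Section 2 fixes the notation. Section 3 contains the proof, first for one variate and then for several, followed by an example. Section 4 concludes.

\section{The hybrid Monte Carlo setting}

To sample from a density $\propto\exp(-V(q))$ in $\mathbb{R}^d$, HMC uses the Hamiltonian
$$
H(q,p)=\frac12\,p^TM^{-1}p+V(q),
$$
with a symmetric, positive definite mass matrix $M$. Starting from $(q_0,p_0)$, an integrator takes $I\geq1$ time-steps of length $h$ and arrives at $(q_I,p_I)$. The proposal $q_I$ is accepted with probability $\min(1,e^{-\Delta})$, where
$$
\Delta=H(q_I,p_I)-H(q_0,p_0)
$$
is the {\em energy error}. All expectations are taken at stationarity, that is, $(q_0,p_0)$ has density $\propto\exp(-H)$.

The map $\psi_h$ that performs one time-step is required to be {\em volume-preserving}, $\det\psi_h^\prime=1$, and {\em reversible}, $\psi_h^{-1}=S\circ\psi_h\circ S$, where $S(q,p)=(q,-p)$. The usual examples are the palindromic {\em splitting integrators}, composed of drifts and kicks
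\begin{equation}\label{eq:split}
q\mapsto q+ah\,M^{-1}p,\qquad p\mapsto p-bh\,\nabla V(q),
\end{equation}
with real coefficients $a$, $b$ that may change from one substep to the next.

\section{The mean energy error: the model problem}

\subsection{The univariate case}

Let $H=(q^2+p^2)/2$ with $q,p\in\mathbb{R}$, so that $q_0$ and $p_0$ are independent standard normal variables. As in \cite{bcss}, we consider integrators for which a time-step multiplies $(q,p)^T$ by a real matrix
$$
\tilde M_h=\left[\begin{matrix}A_h&B_h\\ C_h&D_h\end{matrix}\right].
$$
Preservation of volume means $\det\tilde M_h=1$, and reversibility then means $A_h=D_h$. For such an integrator, $h$ is called {\em stable} if $|A_h|<1$ or $\tilde M_h=\pm\Id$. For stable $h$ we choose $\theta_h\in\mathbb{R}$ and $\rho(h)\geq0$ with
\begin{equation}\label{eq:def}
\cos\theta_h=A_h,\qquad \rho(h)\sin^2\theta_h=\frac12(B_h+C_h)^2.
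\end{equation}
If $|A_h|<1$, this gives
$$
\rho(h)=\frac{(B_h+C_h)^2}{2(1-A_h^2)},
$$
while for $\tilde M_h=\pm\Id$ any $\rho(h)\geq0$ will do. In both cases (\ref{eq:def}) agrees with the definition in \cite{bcss}, where $B_h=\chi_h\sin\theta_h$, $C_h=-\chi_h^{-1}\sin\theta_h$ and $\rho(h)=(\chi_h-\chi_h^{-1})^2/2$.

\begin{proposition}\label{prop:main}
For a reversible, volume-preserving integrator, a stable $h$ and any $I\geq1$,
$$
\E(\Delta)=\sin^2(I\theta_h)\,\rho(h).
$$
In particular, $0\leq\E(\Delta)\leq\rho(h)$.
\end{proposition}
{\em Proof.} The quadratic form
$$
F\left(\left[\begin{matrix}\alpha&\beta\\ \gamma&\delta\end{matrix}\right]\right)=\frac12(\alpha-\delta)^2+\frac12(\beta+\gamma)^2
$$
does not change when a multiple of $\Id$ is added to its argument. If $\alpha,\beta,\gamma,\delta$ are the entries of $\tilde M_h^I$, then $\alpha\delta-\beta\gamma=1$ and, since $\E(q_0^2)=\E(p_0^2)=1$, $\E(q_0p_0)=0$,
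\begin{equation}\label{eq:mean}
\E(\Delta)=\frac12(\alpha^2+\beta^2+\gamma^2+\delta^2)-1=F(\tilde M_h^I).
\end{equation}
Let $xt+y$, with $x,y\in\mathbb{R}$, be the remainder of $t^I$ on division by the characteristic polynomial $t^2-2A_ht+1$. The divisor vanishes at $t=\tilde M_h$ and at $t=e^{\ii\theta_h}$.\footnote{The former is the Cayley--Hamilton identity, which here reads $(\tilde M_h-A_h\Id)^2=B_hC_h\,\Id=(A_h^2-1)\,\Id$.} The first substitution gives $\tilde M_h^I=x\tilde M_h+y\,\Id$, and the imaginary part of the second gives $\sin(I\theta_h)=x\sin\theta_h$. Hence, by (\ref{eq:mean}) and (\ref{eq:def}),
$$
\E(\Delta)=x^2F(\tilde M_h)=x^2\sin^2\theta_h\;\rho(h)=\sin^2(I\theta_h)\,\rho(h).\qquad\Box
$$
\medskip

By (\ref{eq:mean}) with $I=1$, the number $F(\tilde M_h)$ is the mean error in one time-step. The proof thus shows that the mean error in $I$ time-steps is $x^2$ times the mean error in one, and for this only preservation of volume is needed. We record that extension, which is not used in the treatment of the multivariate case. Let $U_{I-1}$ be the Chebyshev polynomial defined by $U_{I-1}(\cos\theta)=\sin(I\theta)/\sin\theta$.

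\begin{proposition}\label{prop:general}
For every real matrix $\tilde M_h$ with unit determinant and any $I\geq1$,
$$
\E(\Delta)=U_{I-1}(\tau)^2\;\frac{(A_h-D_h)^2+(B_h+C_h)^2}{2},\qquad \tau=\frac{A_h+D_h}{2}.
$$
\end{proposition}
{\em Proof.} The characteristic polynomial is now $t^2-2\tau t+1$, and $\E(\Delta)=x^2F(\tilde M_h)$ as before. Because the divisor is monic, $x$ is a polynomial in $\tau$. It equals $\sin(I\theta)/\sin\theta$ whenever $\tau=\cos\theta\in(-1,1)$, so it is $U_{I-1}(\tau)$. $\Box$

\subsection{The multivariate case}

Now let $V(q)=q^T\Sigma^{-1}q/2$, where the covariance matrix $\Sigma$ and the mass matrix $M$ are arbitrary symmetric, positive definite $d\times d$ matrices. Like \cite{bcss}, we pass to normal modes; we do so with one change of variables. Take a singular value decomposition
$$
\Sigma^{-1/2}M^{-1/2}=R_1\Omega R_2^T,\qquad \Omega=\mathrm{diag}(\omega_1,\dots,\omega_d),
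$$
with $R_1$, $R_2$ orthogonal. The $\omega_j^2$ are the eigenvalues of $M^{-1}\Sigma^{-1}$, so the $\omega_j>0$ are the frequencies of the system. In the variables
$$
Q=R_1^T\Sigma^{-1/2}q,\qquad P=R_2^TM^{-1/2}p,
$$
the energy is
\begin{equation}\label{eq:modes}
H=\frac12\sum_{j=1}^d\big(Q_{(j)}^2+P_{(j)}^2\big)
\end{equation}
and the substeps (\ref{eq:split}) become
$$
Q\mapsto Q+ah\,\Omega P,\qquad P\mapsto P-bh\,\Omega Q.
$$
Therefore every splitting integrator {\em acts mode by mode}: a time-step multiplies $(Q_{(j)},P_{(j)})^T$ by $\tilde M_{\omega_jh}$. For integrators of other kinds, this property is the assumption made in \cite{bcss} that the integration commutes with the change to normal modes.

\begin{proposition}\label{prop:multi}
Suppose that a reversible, volume-preserving integrator acts mode by mode and that $\omega_1h,\dots,\omega_dh$ are stable. Then, for any $I\geq1$,
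$$
0\leq\E(\Delta)=\sum_{j=1}^d\sin^2(I\theta_{\omega_jh})\,\rho(\omega_jh)\leq\sum_{j=1}^d\rho(\omega_jh).
$$
\end{proposition}
{\em Proof.} The change of variables is linear, so by (\ref{eq:modes}) the $Q_{(j)}$, $P_{(j)}$ are independent and standard normal at stationarity. Again by (\ref{eq:modes}), $\Delta$ is the sum of the energy errors of the $d$ modes. Apply Proposition~\ref{prop:main} to the $j$-th mode with step-length $\omega_jh$ and add. $\Box$

\subsection{Illustration}

The velocity Verlet integrator has $A_h=D_h=1-h^2/2$, $B_h=h$ and $C_h=-h+h^3/4$. Hence $F(\tilde M_h)=h^6/32$ and, for the standard Gaussian target and every $h>0$,
$$
\E(\Delta)=\frac{h^6}{32}\,U_{I-1}\Big(1-\frac{h^2}{2}\Big)^2 .
$$
For $0<h<2$ we have $\sin^2\theta_h=h^2(1-h^2/4)$, and we recover the bound
$$
\E(\Delta)\leq\rho(h)=\frac{h^4}{32(1-h^2/4)}
$$
found in \cite{bcss}. At the stability limit $h=2$, where the normal form does not exist, the same formula gives $\E(\Delta)=2I^2$.

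\section{Conclusions}

The formula $\E(\Delta)=\sin^2(I\theta_h)\rho(h)$ follows from two facts about real $2\times2$ matrices with unit determinant. The mean energy error is a quadratic form that ignores multiples of the identity, and the $I$-th power of the matrix is a linear combination of the matrix and the identity. Only one coefficient of that combination has to be found. Stability serves to bound it uniformly in $I$, and reversibility removes one of the two squares in the error of a single time-step.

\begin{thebibliography}{99}

\bibitem{processed} S. Blanes, M. P. Calvo, F. Casas and J. M. Sanz-Serna, Symmetrically processed splitting integrators for enhanced Hamiltonian Monte Carlo sampling, {\em SIAM J. Sci. Comput.} 43 (2021); arXiv:2011.04401.

\bibitem{bcss} S. Blanes, F. Casas and J. M. Sanz-Serna, Numerical integrators for the Hybrid Monte Carlo method, {\em SIAM J. Sci. Comput.} 36 (2014); arXiv:1405.3153.

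\bibitem{acta} N. Bou-Rabee and J. M. Sanz-Serna, Geometric integrators and the Hamiltonian Monte Carlo method, {\em Acta Numerica} 27 (2018); arXiv:1711.05337.

\bibitem{cs} S. A. Chin and S. R. Scuro, Exact evolution of time-reversible symplectic integrators and their phase error for the harmonic oscillator, arXiv:math-ph/0408004.

\bibitem{duane} S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, Hybrid Monte Carlo, {\em Phys. Lett. B} 195 (1987), 216--222.

\bibitem{griffiths} D. J. Griffiths and C. A. Steinke, Waves in locally periodic media, {\em Amer. J. Phys.} 69 (2001), 137--154.

\bibitem{kp} A. D. Kennedy and B. Pendleton, Cost of the generalised hybrid Monte Carlo algorithm for free field theory, {\em Nucl. Phys. B} 607 (2001); arXiv:hep-lat/0008020.

\bibitem{lst} Y. T. Lee, R. Shen and K. Tian, Lower bounds on Metropolized sampling methods for well-conditioned distributions, arXiv:2106.05480.

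\bibitem{nagar} L. Nagar, M. Fern\'andez-Pend\'as, J. M. Sanz-Serna and E. Akhmatskaya, Adaptive multi-stage integration schemes for Hamiltonian Monte Carlo, arXiv:2307.02096.

\bibitem{sprung} D. W. L. Sprung, H. Wu and J. Martorell, Scattering by a finite periodic potential, {\em Amer. J. Phys.} 61 (1993), 1118--1124.

\end{thebibliography}
\end{document}
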